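# The Noise Threshold for Top-$K$ Closeness Ranking in Preferential Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Kolaczyk showed that degree ranking recovers the top-$k$ nodes of a preferential attachment tree under heavy edge noise, and they left distance-based centralities open. We determine how far this stability extends to closeness. Let $k$ be fixed, let false edges appear with probability $n^{-a+o(1)}$, let true edges disappear with probability $o(\log^{-3}n)$, and cap distances at $\log^2 n$. We construct explicit sequences $a_1>a_2>\cdots>1$ and $1>z_1>z_2>\cdots>0$. If $a>a_1$, the empirical closeness top-$k$ set is consistent. If $a_{r+1}<a<a_r$, it is inconsistent, and with high probability it equals the top-$k$ set of the latent tree for *decay centrality with parameter $z_r$*. Thus the exponent $a_1$ cannot be lowered, and the target of the ranking jumps infinitely often while false edges are still a vanishing fraction of all edges. We also find the typical distance in each of these phases, and show that betweenness ranking is consistent for $a>a_1$.

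**Keywords:** closeness centrality; decay centrality; noisy networks; preferential attachment; top-$k$ nodes

## 1 Introduction

Centrality rankings are usually computed from networks recorded with error. The effect of such errors has long been studied by simulation (Borgatti et al., 2006). Shen and Kolaczyk (2026) posed it as an estimation problem: when does the top-$k$ set of the observed graph equal that of the latent graph?

Their model-specific recovery guarantees concern the preferential attachment (PA) tree with offset $b>-1$. Write $\alpha_n$ for the probability of a false edge. Under conditions on the deletion rate, their Theorem 5 gives recovery by degree when $\alpha_n=o(n^{-b/(2+b)}/\log n)$. Their Theorem 13 gives top-1 recovery by eigenvector centrality, under localization assumptions, when $\alpha_n\ll n^{-(b+3/2)/(b+2)}$. Both rates allow far more false edges than true ones. They name closeness and betweenness as open cases.

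Centrality in noiseless growing trees is studied by Jog and Loh (2018) and Coll Josifov et al. (2026). Growing trees with Erdős–Rényi noise appear in Crane and Xu (2024), Devroye et al. (2026) and Bhamidi and Sakanaveeti (2026), who design procedures for finding the root. Typical distances in PA graphs with cycles are treated by Dereich et al. (2012) and van der Hofstad and Zhu (2025). We know of no earlier noise threshold for the closeness ranking of a growing tree.

In this paper we find the threshold exponent and identify what the empirical ranking estimates beyond it. In particular, neither of the two rates above extends to closeness.

### A Motivating Example

Take $b=1$ and no deletions. Degree ranking then tolerates $o(n^{5/3}/\log n)$ false edges. For closeness, our theorems give the following picture for each fixed $k$. The constants are rounded.

| Number of false edges is $n^{x}$ | With high probability, the noisy closeness top-$k$ set is the latent top-$k$ set for |
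|---|---|
| $x<0.794$ | closeness |
| $0.794<x<0.937$ | decay centrality with $z=0.405$ |
| $0.937<x<0.978$ | decay centrality with $z=0.298$ |

The table continues with infinitely many rows, accumulating at $x=1$. Raising the number of false edges from $n^{0.80}$ to $n^{0.93}$ leaves the limiting answer unchanged. Raising it from $n^{0.79}$ to $n^{0.80}$ changes the answer with positive probability.

**Contributions.** All results concern PA trees, fixed $k$, deletion probability $o(\log^{-3}n)$, and the phases defined in Assumption 1.

- **Recovery.** Closeness and betweenness rankings are consistent when $\alpha_n\le n^{-a}$ for some $a>a_1$.
- **Infeasibility.** The closeness ranking is inconsistent in every later phase, so the exponent $a_1$ is optimal for it.
- **The limit beyond the threshold.** In phase $r\ge1$, the closeness ranking consistently estimates the decay ranking with parameter $z_r$.
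- **Distances.** In these phases, the limiting ratio of typical distance to $\log n$ is an explicit piecewise linear function of $a$.

Section 2 states the results for closeness, and Section 3 treats betweenness. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Theoretical Results for Closeness Centrality

Let $T_2$ be the edge $\{1,2\}$. Node $t+1$ attaches to $v\in T_t$ with probability proportional to $\deg(v)+b$, where $b>-1$ is fixed. The latent network is $T=T_n$. The observed graph $Y$ is obtained by adding each non-edge with probability $\alpha_n$ and deleting each edge with probability $\beta_n$, all independently.

For a graph $H$ on $[n]$, closeness ranks nodes in increasing order of
$$F_H(v)=\frac1n\sum_u\min\{d_H(u,v),\log^2n\}.$$
The cap handles pairs disconnected by deletions. When $\beta_n=0$ it is inactive for large $n$. Let $S_k$ and $\widetilde S_k$ be the top-$k$ sets of $T$ and $Y$, with ties broken arbitrarily.

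For $0<z<1$, the *decay centrality* (Jackson, 2008) of a node of the latent tree is
$$P_v(z)=\sum_u z^{d_T(u,v)}.$$
Let $S_k^z$ consist of the $k$ nodes with the largest values, and put $S_k^1=S_k$.

**Critical exponents.** Set
$$\gamma=\frac1{2+b},\qquad\theta=1-\gamma,\qquad\psi(z)=\gamma+\theta z.$$
Starting from $z_0=1$ and $\theta_0=\theta$, define $z_r\in(0,1)$, $\ell_r=\log(1/z_r)$, $\theta_r$ and $a_r$ by
$$\frac{\psi(z_r)}{\ell_r}=\theta_{r-1},\qquad\theta_r=\frac{1-\psi(z_r)}{\ell_r},\qquad a_r=2\psi(z_r).\tag{1}$$
In particular,
$$z_1e^{z_1}=e^{-1/(1+b)},\qquad a_1=\frac{2+2(1+b)z_1}{2+b}.$$
For $b=0$ this gives $a_1\approx1.278$, and for $b=1$ it gives $a_1\approx1.206$.

The functions $\psi(z)/\log(1/z)$ and $(1-\psi(z))/\log(1/z)$ are increasing bijections from $(0,1)$ onto $(0,\infty)$ and $(0,\theta)$, respectively. Hence (1) is well defined, and by induction $z_r$, $\theta_r$ and $a_r$ decrease strictly. Moreover,
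$$\theta_{r-1}+\theta_r=\frac1{\ell_r},\qquad\theta_{r-1}-\theta_r=\frac{a_r-1}{\ell_r},\tag{2}$$
so $a_r>1$. Either $z_r\to0$, or $\ell_r$ is bounded and (2) forces $a_r\to1$. Therefore $a_r\downarrow\max\{1,2\gamma\}$.

**Assumption 1 (Phase $r$).** We have $\beta_n=o(\log^{-3}n)$, and for a fixed $a$ one of the following holds.

- Phase $r=0$: $\alpha_n\le n^{-a}$ and $a>a_1$.
- Phase $r\ge1$: $\alpha_n=n^{-a+o(1)}$ and $a_{r+1}<a<a_r$.

### 2.1 Exact recovery

**Theorem 1 (Stability of closeness).** *Fix $k\ge1$. In phase $0$, $\mathbb P(\widetilde S_k=S_k)\to1$.*

### 2.2 Infeasibility regime

**Theorem 2 (Closeness becomes decay centrality).** *Fix $k\ge1$. In phase $r\ge1$,*
$$\mathbb P\big(\widetilde S_k=S_k^{z_r}\big)\to1.$$

**Corollary 3 (Optimality of $a_1$).** *Fix $k\ge1$. In phase $r\ge1$, $\mathbb P(\widetilde S_k\ne S_k)$ converges to a positive constant that depends only on $b$, $k$ and $r$. More generally, $\lim_n\mathbb P(S_k^{z_r}\ne S_k^{z_{r'}})>0$ for all distinct $r,r'\ge0$.*

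### 2.3 Typical distances

Throughout, $U$ and $U'$ are independent uniform nodes, and in phase $r$ we put
$$D=\theta-\sum_{j=1}^r\frac{a_j-a}{\ell_j}=\theta_r+(a-1)\sum_{j=1}^r\frac1{\ell_j}>0.$$

**Theorem 4 (Distances in the noisy tree).** *In phase $r\ge0$, $d_Y(U,U')/\log n\to2D$ in probability.*

**Remark 1 (Interpretation).** In phase $r$, a shortest path from a typical node to the root uses exactly $r$ false edges. For $r\ge1$, the last of them lands at depth about $\theta z_r\log n$, where successive levels of the tree grow by the factor $1/z_r$. The number of landing points at a given distance from an early node $v$ is asymptotically proportional to $P_v(z_r)$. This number determines how soon $v$ is reached.

## 3 Beyond Closeness Centrality: Betweenness Centrality

Let $B_H(v)$ be the proportion of shortest $u$–$u'$ paths in $H$ that contain $v$ in their interior, averaged over all $n^2$ ordered pairs. Disconnected pairs contribute zero.

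**Proposition 5.** *Fix $k\ge1$. In phase $0$, the top-$k$ sets of $B_Y$ and $B_T$ agree with probability tending to one.*

We do not prove a matching lower bound for betweenness.

## 4 Discussion and Conclusions

Closeness ranking in PA trees survives polynomially many false edges, but it fails long before they are as numerous as the true edges. The failure is a bias. By Theorem 2, two independent noisy copies of one tree, in the same phase, return the same top-$k$ set with high probability, even when that set is wrong. Agreement between replicates therefore does not certify a closeness ranking.

Like the infeasibility results of Shen and Kolaczyk, Corollary 3 concerns the empirical ranking and does not cover arbitrary estimators. We leave open the boundary cases $a=a_r$, the range $a\le\max\{1,2\gamma\}$, heavier deletion, and PA graphs with cycles.

# Appendix

Appendix A proves the main results. Appendix B contains four lemmas about the tree alone and does not depend on Appendix A.

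Root the tree at node 1. Write $|v|$ for the depth of $v$ and $v^-$ for its parent. Write $p\preceq w$ if $p$ is $w$ or an ancestor of $w$, and put
$$Q_p(\zeta)=\sum_{w\succeq p}\zeta^{d_T(p,w)}.$$
Positive constants $c,C$ may change between lines but depend neither on $n$ nor on the nodes. "Whp" means with probability $1-o(1)$. Paths are self-avoiding.

## A Proofs of Main Theorems

Fix the phase $r$ and write $z=z_r$. Until Section A.5 we take $\beta_n=0$. Then $Y=T\cup G$ with $G\sim\mathrm{ER}(n,\alpha_n)$ independent of the tree, and we write $d=d_Y$. A *false edge* is an edge of $G$ that is not in $T$.

### A.1 Lower bounds on path lengths

We constrain every initial portion of a path by a first moment bound. This is in the spirit of truncated path counting (Dereich et al., 2012) and of the generalized random energy model (Derrida and Gardner, 1986).

**Lemma 6.** *There is $c_0=c_0(a,b)>0$ such that, for fixed $\epsilon,\eta\in(0,1)$, the following hold with probability $1-O(n^{-c})$.*

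*(i) Every path from $U$ to $1$ has length at least $(D-\epsilon)\log n$. Its length is at least $(D+c_0)\log n$ unless it has exactly $r$ false edges.*

*(ii) Suppose such a path has $r\ge1$ false edges, and the last ends at a node $w$ with $\big||w|-\theta z\log n\big|>\eta\log n$. Then its length is at least $(D+c_0\eta^2-\epsilon)\log n$.*

*(iii) Every path from $U$ to $U'$, with smallest node $p$, has length at least $(2D-\epsilon)\log n+c_0\log p$. Its length is at least $(2D+c_0)\log n$ unless it has exactly $2r$ false edges.*

*Proof.* It suffices to treat small $\epsilon$ and allow errors $O(\epsilon)$. Put $a'=a-\epsilon>a_{r+1}$ and $\hat\jmath=\min(j,r+1)$.

The false edges cut a path into tree segments. The *apex* of a segment is its node nearest the root. An *$i$-route* is a path with $i$ false edges that stops at the apex of its last segment.

Let the apexes of a route be $p_j=n^{x_j}$ for $0\le j\le i$. Let it have $\lambda_0\log n$ tree edges before $p_0$, and $\lambda_j\log n$ tree edges between $p_{j-1}$ and $p_j$. Define
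$$g_j=\ell_{\hat\jmath}\lambda_j+(2-x_{j-1}-x_j)\psi(z_{\hat\jmath})+x_j-a',\qquad\Gamma_i=\sum_{j=1}^ig_j.$$

**Step 1: First moments.** Let $H_p$ be the maximum of $(p/n)^{\psi(\zeta)}Q_p(\zeta)$ over $\zeta\in\{1,z_1,\dots,z_{r+1},ze^{\pm\eta/2}\}$, and let
$$\Sigma=\sum_{p\le n}\frac{1+H_p^2}{p}.$$
Lemma 11(a) gives $\mathbb E\Sigma=O(\log n)$. We may therefore assume $\Sigma\le n^{\epsilon/4}$, so that $n^{a'}\alpha_n\Sigma\le n^{-\epsilon/2}$.

We claim that
$$\mathbb E\Big[\sum_{i\text{-routes from }U\text{ to }p}n^{-\Gamma_i}\,\Big|\,T\Big]\le(n^{a'}\alpha_n\Sigma)^i\,\frac{H_p}p.\tag{3}$$
For $i=0$ the left side is $Q_p(1)/n\le H_p/p$. For the induction step, write
$$n^{-g_j}=n^{a'}p_j^{-1}\,z_{\hat\jmath}^{\lambda_j\log n}\,(p_{j-1}/n)^{\psi(z_{\hat\jmath})}(p_j/n)^{\psi(z_{\hat\jmath})}.$$
The sum over descents from $p_{j-1}$ contributes at most $H_{p_{j-1}}$, and the sum over ascents to $p_j$ at most $H_{p_j}$. The new false edge is present with probability $\alpha_n$, independently of the earlier ones. Summing over $p_{j-1}$ proves (3).

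Sum (3) over $p$ and $i\ge1$, and apply Markov's inequality. With probability $1-O(n^{-c})$,
$$\Gamma_i\ge0\quad\text{for every route from }U\text{ or }U'.\tag{4}$$

Next consider two routes, from $U$ and $U'$, that have disjoint false edges and a common endpoint $p=n^x$. By the same calculation, the conditional mean of $\sum n^{x-\Gamma_i-\Gamma'_{i'}}$ over all such pairs is at most $4\Sigma$. So with probability $1-O(n^{-c})$, all such pairs satisfy
$$\Gamma_i+\Gamma'_{i'}\ge x-\epsilon.\tag{5}$$

**Step 2: Telescoping.** By (1),
$$\frac{g_j}{\ell_{\hat\jmath}}=\lambda_j+\frac{a_{\hat\jmath}-a'}{\ell_{\hat\jmath}}-\theta_{\hat\jmath-1}x_{j-1}+\theta_{\hat\jmath}x_j.\tag{6}$$
The weights $1/\ell_{\hat\jmath}$ are nonincreasing, and a route stopped at an earlier apex is again a route. Summation by parts and (4) therefore give
$$\sum_{j=1}^ig_j/\ell_{\hat\jmath}\ge\Gamma_i/\ell_{\hat\imath}.$$
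Lemma 11(d) gives $\lambda_0\ge\theta(1-x_0)-\epsilon$. Sum (6), using $\theta_r\ge\theta_{r+1}$ for the terms with $j>r+1$. We obtain
$$\sum_{j=0}^i\lambda_j\ge D_i(a')-\theta_{\hat\imath}x_i+\frac{\Gamma_i}{\ell_{\hat\imath}}-\epsilon,\qquad D_i(a'):=\theta-\sum_{j=1}^i\frac{a_{\hat\jmath}-a'}{\ell_{\hat\jmath}}.\tag{7}$$
For $i=0$ the term containing $\Gamma_i$ is absent.

The sequence $D_i(a')$ decreases until $i=r$ and increases afterwards. We have $D_r(a')=D-O(\epsilon)$. For a suitable $c_0$, we also have $D_i(a')\ge D+2c_0$ for every $i\ne r$.

**Step 3: Paths to the root.** Such a path is a route with $x_i=0$, so (4) and (7) prove (i).

For (ii), repeat Step 1 for $r$-routes, with $ze^{\pm\eta/2}$ in place of $z$ on the final ascent only. Using $e^y-1\le y+y^2$ for $|y|\le1$, the analogue of (4) gives
$$\Gamma_r\mp\frac\eta2\Big(\frac{|w|}{\log n}-\theta z\Big)+\frac{\eta^2}4\ge0.$$
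Thus $\Gamma_r\ge\eta^2/4$. Now (7) proves (ii), provided $c_0\le1/(4\ell_r)$.

**Step 4: Paths from $U$ to $U'$.** Split a path with $m$ false edges at an apex $n^x$ into two routes, with $i=\lfloor m/2\rfloor$ and $i'=\lceil m/2\rceil$ false edges.

If $m=0$, then (5) gives $x\le\epsilon$, and the length is at least $(2\theta-O(\epsilon))\log n$. If $m\ge1$, then (4), (5), (7) and (2) bound the length divided by $\log n$ from below by
$$D_i(a')+D_{i'}(a')+(\theta_{\hat\imath'-1}-\theta_{\hat\imath})x-O(\epsilon),\qquad\hat\imath'=\min(i',r+1).$$
The coefficient of $x$ is nonnegative, and it equals $\theta_{r-1}-\theta_r>0$ when $m=2r$. After decreasing $c_0$, this proves (iii). ∎

### A.2 A matching construction

**Lemma 7.** *We have $d(U,1)\le(D+o_p(1))\log n$.*

*Proof.* For $r=0$, use Lemma 11(d). Let $r\ge1$, fix $a'\in(a,a_r)$, and take $0<\epsilon<(a'-a)/4$. Put
$$f_j=\psi(z_j)+\theta z_j\ell_j\in(a_j/2,1).$$
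Set $y_r=1$ and define $y_{r-1},\dots,y_0$ by
$$f_j(y_{j-1}+y_j)+1-y_j=a'.\tag{8}$$
Since $1<a'<2f_j$ and $f_j<1$, induction gives $0<y_{j-1}<1$.

**Step 1: Many nodes at small depth.** We use the branching process $\mathcal B$, the birth times $\tau_t$ and the pieces defined before Lemma 12. Apply (15) at $z_j$ and $z_je^{\pm\delta}$, with $\delta$ small. By Chernoff's bound, the nodes with depth within $2\delta s$ of $\theta z_js$ carry almost all of $\sum_{w\in\mathcal B(s)}z_j^{|w|}$. Each contributes at most $z_j^{(\theta z_j-2\delta)s}$. So almost surely, for large $s$ and every $j\le r$,
$$\text{at least }e^{(f_j-\epsilon)s}\text{ nodes of }\mathcal B(s)\text{ have depth at most }(\theta z_j+\epsilon)s.\tag{9}$$

For $0\le j<r$, let $t_j=\lceil n^{1-y_j}\rceil$ and $s_j=\log(n/t_j)-1$. Whp $\tau_n-\tau_{t_j}\in[s_j,s_j+2]$. Call a $t_j$-piece *rich* if it satisfies all the counts (9) at age $s_j$. Each piece dominates $\mathcal B$, so given $T_{t_j}$ it is rich with probability $1-o(1)$, uniformly. Hence whp at least half of the $t_j$-pieces are rich. For $j=r$, the subtree of node 2 serves as the only rich piece.

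A $t_0$-piece whose root has degree $g$ in $T_{t_0}$ is dominated in size by a rate-one Yule process started from $g$ individuals. Its size at age $s_0+2$ thus has $L^2$ norm at most $Cgn/t_0$. These degrees sum to less than $2t_0$. By Cauchy–Schwarz, the pieces that are not rich contain $o_p(n)$ nodes.

So whp $U$ lies in a rich $t_0$-piece. By Lemma 11(d), it is within distance $(\theta y_0+\epsilon)\log n$ of the root of that piece.

**Step 2: Crossing false edges.** The graph $G$ can be coupled to contain $r$ independent copies of $\mathrm{ER}(n,\alpha_n/r)$. Suppose the first $j-1$ copies have led us to the root of a rich $t_{j-1}$-piece.

Pair the nodes counted by (9) for $z_j$ in that piece with the corresponding nodes of all rich $t_j$-pieces. By (8), there are at least $n^{a'-3\epsilon}$ pairs. Whp the $j$th copy contains one of them, which leads to the root of a rich $t_j$-piece.

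The resulting walk to node 1 has length at most
$$\Big(\theta y_0+\sum_{j=1}^r\theta z_j(y_{j-1}+y_j)+O(\epsilon)\Big)\log n.$$
With $x_j=1-y_j$ and $\lambda_j=\theta z_j(y_{j-1}+y_j)$, equation (8) says that $g_j=0$. By (6), the bracket equals $D_r(a')+O(\epsilon)$. Let $a'\downarrow a$. ∎

### A.3 The shape of geodesics

For $h=1,2,3$, define
$$J_h=\{j\in\mathbb Z:|j-\theta z\log n|\le h\eta\log n\},\qquad W_h=\{w:|w|\in J_h\}.$$
If $r=0$, a path to node 1 is *standard* when it is a tree path. If $r\ge1$, it is standard when its last false edge ends in $W_1$ and no other endpoint of its false edges lies in $W_3$.

**Lemma 8.** *There are $\eta=\eta_n\to0$ and integers $R=R_n\to\infty$, with $R\le\eta^2\log n$, such that the following hold whp. Here $s^*=\lceil D\log n\rceil+5R$ and $\mathbb B=\{v:d(1,v)\le R\}$.*

*(a) $Y$ has no cycle of length at most $4R$.*

*(b) $F_Y(v)\ge F_Y(1)+1$ for every $v\notin\mathbb B$.*

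*(c) $R<d(U,1)\le s^*-4R$, and every path from $U$ to $1$ of length at most $s^*$ is standard.*

*Proof.* We prove the claims for fixed $\eta<\min(1,c_0/10)$ and $R=\lfloor\rho\log n\rfloor$, where $\rho\in(0,\eta^2]$ is small. Letting $\eta\to0$ slowly enough then gives the lemma.

(a) Let $V=\sum_pQ_p(z_{r+1})^2$. This bounds the total weight of all tree segments when each edge has weight $z_{r+1}$. Since $a_{r+1}>1$, Lemma 11(a) gives $\mathbb EV\le Cn^{a_{r+1}}$. Given $T$, the expected number of cycles of length at most $4R$ is at most
$$z_{r+1}^{-4R}\sum_{m\ge1}(\alpha_nV)^m.$$
This is $o_p(1)$ for small $\rho$, because $a>a_{r+1}$.

(b) Take $\epsilon$ much smaller than $\rho$. Let $(u,u')$ satisfy Lemma 6(iii), with both nodes satisfying Lemma 6(i). Suppose both are within distance $(D+\epsilon)\log n$ of some $v\notin\mathbb B$.

Their geodesics to $v$ together contain a $u$–$u'$ path. Its smallest node $p$ has $\log p\le3\epsilon c_0^{-1}\log n$, so $|p|=O(\epsilon\log n)$ by Lemma 11(c). Say $p$ lies on the geodesic from $u$. Then
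$$d(u,v)\ge d(u,1)+d(1,v)-2|p|\ge(D+\rho-O(\epsilon))\log n,$$
which is a contradiction.

All but $o_p(n^2)$ pairs satisfy our hypotheses. So, uniformly in $v\notin\mathbb B$, only $o_p(n)$ nodes are within distance $(D+\epsilon)\log n$ of $v$. On the other hand, $F_Y(1)\le(D+o_p(1))\log n$ by Lemmas 7 and 11(c). This proves (b).

(c) The bounds on $d(U,1)$ follow from Lemmas 6 and 7. Take $6\rho<c_0\eta^2$. By Lemma 6, a path of length at most $s^*$ has exactly $r$ false edges, and if $r\ge1$ the last ends in $W_1$.

Suppose another endpoint of a false edge lies in $W_3$. Replace the remainder of the path from that node by the tree path to 1. The new walk has fewer than $r$ false edges, and its length is at most $s^*+4\eta\log n<(D+c_0)\log n$. Erasing its loops contradicts Lemma 6(i). ∎

Call $u$ *regular* if it satisfies (c). All but $o_p(n)$ nodes are regular. For $v\in\mathbb B$, the geodesic from 1 to $v$ is unique by (a). Let $\mathcal A(v)$ be its initial part, up to its first false edge. This is a descending tree path.

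For regular $u$ and $v\in\mathbb B$ we have the following description.

**(G)** *Every geodesic from $u$ to $v$ follows a standard path to a node $p\in\mathcal A(v)$ on its final ascent, and then follows the geodesic from $1$ to $v$.*

To see this, let $x$ be its first node in $\mathbb B$. Continuing from $x$ along the geodesic to 1 gives a path of length at most $d(u,1)+2R$, which is standard. Its final ascent is longer than $R$ and so contains $x$. By (a), there is only one path of length at most $2R$ from $x$ to $v$, and (G) follows.

### A.4 Closeness to constant precision

Let $\chi_v=\chi_v(z)$ be the limiting scores defined before Lemma 12. For $r\ge1$, $\omega\in[1,1/z]$ and $x>0$, put
$$\phi_\omega(x)=\sum_{i\in\mathbb Z}\big(e^{-\omega xz^{-i}}-e^{-\omega z^{-i}}\big).$$
This function is jointly continuous and strictly decreasing in $x$. Telescoping gives $\phi_\omega(zx)=\phi_\omega(x)+1$.

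**Lemma 9 (Early nodes).** *Fix $v$. If $r=0$, then $F_Y(v)-F_Y(1)=\chi_1-\chi_v+o_p(1)$. If $r\ge1$, then*
$$F_Y(v)-F_Y(1)=\bar\phi_n(\chi_v/\chi_1)+o_p(1),$$
*where $\bar\phi_n$ is a random average of functions $\phi_\omega$ that does not depend on $v$.*

*Proof.* Always $|d(u,v)-d(u,1)|\le|v|$. If $r=0$, then (G) gives $d(u,v)=d_T(u,v)$ for regular $u$, and the claim follows.

Let $r\ge1$. We expose the last false edge separately. This yields a discrete extreme-value law of the kind familiar from small-world models (Barbour and Reinert, 2001).

**Step 1: Gates.** A *gate* is a pair $\mathsf e=(w',w)$ with $w'\notin W_3$ and $w\in W_3$. It is *open* if $w'w\in G$. Let $d^-$ be the distance in the graph formed by $T$ and the edges of $G$ that are not gates. Let $\mathcal G$ be generated by those edges and the whole tree process. Given $\mathcal G$, gates are open independently with probability $\alpha_n$.

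Define
$$t_u(\mathsf e,v)=d^-(u,w')+1+d_T(w,v),\qquad\Lambda_{u,v}(s)=\alpha_n\#\{\mathsf e:t_u(\mathsf e,v)\le s\}.$$
Let $\tilde d(u,v)$ be the minimum of $t_u(\mathsf e,v)$ over open gates. By (G), whp $\tilde d(u,v)=d(u,v)$ for all regular $u$. Also,
$$\mathbb P(\tilde d(u,v)>s\mid\mathcal G)=(1-\alpha_n)^{\Lambda_{u,v}(s)/\alpha_n}.\tag{10}$$

Put $\mathcal R_u=\{\mathsf e:t_u(\mathsf e,1)\le s^*\}$. We need two facts about these sets.

- An open gate in $\mathcal R_U$ with $w\notin W_1$ would give, after erasing loops, a nonstandard path of length at most $s^*$. Whp there is none. Hence $\mathcal R_U$ contains only $o_p(1/\alpha_n)$ gates with $w\notin W_1$.
- If $\mathcal R_u$ and $\mathcal R_{u'}$ intersect, then $d(u,u')\le2(s^*-\min J_3)=2(D-\theta z+o(1))\log n$. By Lemma 6(iii), such *overlapping* pairs form a fraction $O_p(n^{-c})$ of all pairs.

**Step 2: The conditional law.** Let $V_u(i)=\#\{w'\notin W_3:d^-(u,w')+1\le i\}$. Then
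$$\Lambda_{u,v}(s+i)=\alpha_n\sum_{w\in W_3}V_u\big(s+i-d_T(w,v)\big).$$
Fix $i\in\mathbb Z$ and let $s\le s^*-R$. Every $w$ with $d_T(w,v)-i\in J_2$ belongs to $W_3$. The remaining terms count gates of $\mathcal R_u$ with $w\notin W_1$, so they total $o_p(1)$ when $u=U$.

In the notation of Lemma 14, $\pi(j+i)/\pi(j)\to z^{-i}$ uniformly on $J_2$. Part (a) of that lemma therefore gives
$$\Lambda_{U,v}(s+i)=(z^{-i}\chi_v+o_p(1))\,\alpha_n\sum_{j\in J_2}\pi(j)V_U(s-j)+o_p(1).$$
Comparing with the case $v=1$, $i=0$, we obtain, uniformly in $s\le s^*-R$,
$$\Lambda_{U,v}(s+i)=\big(z^{-i}\chi_v/\chi_1+o_p(1)\big)\Lambda_{U,1}(s)+o_p(1).\tag{11}$$

Let $L_u=\min\{s:\Lambda_{u,1}(s)\ge1\}$. Lemma 8(c) and (10) give $L_U\le s^*-4R$ whp. Taking $s=L_U-1$ and $i=v=1$ in (11) shows that $\Lambda_{U,1}(L_U)\le1/z+o_p(1)$. Put $\omega_u=\min\{\Lambda_{u,1}(L_u),1/z\}$, with $\omega_u=1$ if $L_u=\infty$. Then
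$$\mathbb P\big(\tilde d(U,v)>L_U+i\mid\mathcal G,U\big)=\exp(-\omega_Uz^{-i}\chi_v/\chi_1)+o_p(1).\tag{12}$$
In particular, $d(U,1)-L_U$ is tight.

**Step 3: Averaging.** Let
$$X_u=\min\{\tilde d(u,v),s^*-R\}-\min\{\tilde d(u,1),s^*-R\}.$$
Then $|X_u|\le|v|$, and the average of the $X_u$ is $F_Y(v)-F_Y(1)+o_p(1)$. Given $\mathcal G$, the variable $X_u$ depends only on the gates in $\mathcal R_u$. Since overlapping pairs are rare, the conditional variance of the average is $o_p(1)$.

Write $\mathbb E[X_U\mid\mathcal G,U]$ as a sum of differences of tail probabilities. Tightness and the bound $|X_u|\le|v|$ allow us to truncate this sum to a bounded window about $L_U$, with arbitrarily small error. By (12), it equals $\phi_{\omega_U}(\chi_v/\chi_1)+o_p(1)$. Take $\bar\phi_n=n^{-1}\sum_u\phi_{\omega_u}$. ∎

**Lemma 10 (Late nodes).** *For each $\epsilon\in(0,1)$ there is $M$ such that, for large $n$, with probability at least $1-\epsilon$,*
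$$F_Y(v)\ge\min_{w\le M}F_Y(w)+1-\epsilon\qquad\text{for all }v>M.$$

*Proof.* By Lemma 8(b), only $v\in\mathbb B$ matter. Let $v_{[M]}$ be the last node of $\mathcal A(v)$ in $[M]$.

**Step 1: A dichotomy.** We show that there is $\kappa\in(0,1/2]$ with the following property. For all integers $K\ge0$ and all $\epsilon'>0$ there is $M$ such that, with probability at least $1-\epsilon'$ for large $n$, every $v\in\mathbb B$ satisfies
$$d(u,v)=d(u,v_{[M]})+d(v_{[M]},v)\quad\text{or}\quad d(u,v)\ge d(u,1)+K+\kappa\,d(1,v)\tag{13}$$
for all but $\epsilon'n$ nodes $u$.

The first alternative holds whenever the node $p$ in (G) is at most $M$. If $r=0$, all other regular $u$ descend from the first node of $\mathcal A(v)$ exceeding $M$. Their number is at most $\max_{p>M}Q_p(1)$, whose $L^2$ norm is $O(n/\sqrt M)$. This proves (13) for $r=0$.

Let $r\ge1$. Take $\delta$ and $\mu_p$ from Lemma 14(b) with $J=J_3$, and choose $\kappa$ with $3\kappa\log(2/z)\le\delta$. By (12), for a large integer $K'$ we may discard the nodes $u$ with $d(u,1)>L_u+K'$. We also discard those with $L_u>s^*-4R$. For large $M$, we may assume that $|p|\le3\log p$ for all $p>M$.

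For $p>M$ with $|p|\le R$, put $i_p=K+K'+1+\lfloor\kappa|p|\rfloor$. Let $E_{u,p}$ be the event that $L_u\le s^*-4R$ and that some open gate with $p\preceq w\in W_1$ has $t_u(\mathsf e,p)<L_u+i_p$.

Since $|p|+i_p\le3R$, these gates lie in $\mathcal R_u$ and satisfy $d_T(w,p)-i_p\in J_3$. Lemma 14 gives, whp for all $u$ and $p$,
$$\mathbb P(E_{u,p}\mid\mathcal G)\le\mu_p(2/z)^{i_p}\,\alpha_n\sum_{j\in J_3}\pi(j)V_u(L_u-1-j)\le\frac{C\mu_pp^\delta}{\chi_1}.$$
The last step uses $N_1(j)\ge\chi_1\pi(j)/2$ and $\Lambda_{u,1}(L_u-1)<1$.

Let $q_p$ be the fraction of nodes $u$ for which $E_{u,p}$ occurs. Let $q_p'$ be the fraction of ordered pairs $(u,u')$ that do not overlap and for which both $E_{u,p}$ and $E_{u',p}$ occur. Then $q_p^2\le q'_p+O_p(n^{-c})$, uniformly in $p$. By conditional independence,
$$\mathbb E\Big[\sum_{p>M}p^{2\delta}q'_p\,\Big|\,\mathcal G\Big]\le C\chi_1^{-2}\sum_{p>M}p^{4\delta}\mu_p^2.$$
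The last sum has mean $O(M^{-\delta})$.

So for any $\epsilon''>0$, with probability close to one when $M$ is large, we have $q_p\le\epsilon''p^{-\delta}+O_p(n^{-c/2})$ for all these $p$. Since $p\ge e^{|p|/3}$, uniformly in $v\in\mathbb B$,
$$\sum_{p\in\mathcal A(v),\,p>M}q_p\le\epsilon''\sum_{h\ge0}e^{-\delta h/3}+o_p(1).$$

Finally, let $u$ be regular and not discarded, and suppose none of the events in this sum occurs. If the node $p$ in (G) exceeds $M$, then
$$d(u,v)\ge L_u+i_p+d(1,v)-|p|.$$
This implies the second alternative in (13).

**Step 2: Averaging.** Write $h=d(1,v)$. Apply (13) with $K=0$ and $\epsilon'=\min(\kappa/4,\epsilon/3)$, obtaining $M_0$. Let $h_0=\lceil\max(4M_0,2/\kappa)\rceil$.

If $h\ge h_0$, both alternatives give $d(u,v)-d(u,1)\ge\kappa h$. The exceptional nodes give at least $-h$. Thus $F_Y(v)-F_Y(1)\ge\kappa h/2\ge1$.

Now apply (13) with $K=h_0$ and $\epsilon'=\epsilon/3$, obtaining $M$. If $h<h_0$, the second alternative contradicts the triangle inequality. For $v>M$ it follows that
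$$F_Y(v)-F_Y(v_{[M]})\ge(1-2\epsilon')\,d(v_{[M]},v)\ge1-\epsilon.\qquad∎$$

### A.5 Completion of the proofs

**Proof of Theorems 1 and 2.** First let $\beta_n=0$. Let $v_1,v_2,\dots$ be the limiting ranking of Lemma 12 for $z=z_r$, and fix $\epsilon>0$.

Lemma 12 gives $\chi_{v_k}>z\chi_{v_1}$ if $r\ge1$, and $\chi_{v_k}>\chi_{v_1}-1$ if $r=0$. By Lemma 9 and the properties of $\phi_\omega$, there is $c>0$ such that
$$\max_{i\le k}F_Y(v_i)\le F_Y(v_1)+1-2c$$
with probability at least $1-\epsilon$ for large $n$.

Apply Lemma 10 with tolerance $\min(c,\epsilon)$. Enlarge $M$ so that $v_1,\dots,v_k\le M$ with probability at least $1-\epsilon$. By Lemma 9, closeness orders $[M]$ as $\chi$ does, with gaps bounded away from zero in probability. Every $v>M$ then has $F_Y(v)\ge F_Y(v_1)+1-c$.

Since $\epsilon$ is arbitrary, whp $\widetilde S_k=\{v_1,\dots,v_k\}=S_k^{z_r}$. The gap after rank $k$ is also bounded away from zero in probability.

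Now delete each tree edge of $T\cup G$ with probability $\beta_n$. No value of $F$ decreases. A given geodesic has $O(\log n)$ edges, so it is broken with probability $O(\beta_n\log n)$. For each fixed $v$, the increase in $F(v)$ is therefore $O_p(\beta_n\log^3n)=o_p(1)$. Whp the top-$k$ set is unchanged. ∎

**Proof of Corollary 3.** By Theorem 2 and Lemma 12, each probability converges to the probability that two limiting top-$k$ sets differ. This is positive by Lemma 13. ∎

**Proof of Theorem 4.** Without deletions, combine Lemma 6(iii) with Lemma 7 and the triangle inequality. A given geodesic survives the deletions whp. ∎

**Proof of Proposition 5.** By Lemmas 6(iii) and 11(d), whp the tree path from $U$ to $U'$ is the unique geodesic in $T\cup G$. It also survives the deletions whp. Hence $\max_v|B_Y(v)-B_T(v)|=o_p(1)$.

Write $m_p=m_p(1)$. By Lemma 11, $B_T(v)\le2Q_v(1)/n$ is uniformly small in probability over $v>M$ when $M$ is large. For fixed $v$, in probability,
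$$B_T(v)\to B_\infty(v)=1-(1-m_v)^2-\sum_{w:\,w^-=v}m_w^2>0.$$

It remains to exclude ties between distinct nodes $v$ and $v'$. Use the $t$-pieces with $t\ge v,v'$, and let $X=\sum_{p\le t}\xi_p(1)$. All masses within piece $v$ carry a common factor $y=e^{-E}$, where $E$ is the waiting time for its first birth. Condition on everything else.

Then $X^2B_\infty(v)$ is a quadratic in $y$ with positive leading coefficient, since the piece has at least two branches of positive mass. In contrast, $X^2B_\infty(v')$ is affine in $y$, since the piece lies in a single branch at $v'$. As $y$ has no atoms, ties have probability zero. ∎

## B Technical Lemmas

Write $Q_{p,t}$ for $Q_p$ computed in $T_t$, and put
$$\sigma(\zeta)=\max\{\psi(\operatorname{Re}\zeta),\ \psi(|\zeta|)-\gamma/4\}.$$

**Lemma 11 (Moments).**

*(a) For complex $|\zeta|\le2$, $\mathbb E|Q_p(\zeta)|^2\le C(n/p)^{2\sigma(\zeta)}$.*

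*(b) If also $\operatorname{Re}\zeta>0$ and $\sigma(\zeta)=\psi(\operatorname{Re}\zeta)$, then $n^{-\psi(\zeta)}Q_p(\zeta)$ converges almost surely and in $L^2$ to a limit $m_p(\zeta)$. For real $\zeta\in(0,2]$, $\mathbb Em_2(\zeta)>0$.*

*(c) Almost surely, $|p|\le3\log p$ for all large $p$.*

*(d) For fixed $\epsilon\in(0,1)$, with probability $1-O(n^{-c})$, every $p\preceq U$ satisfies $|d_T(U,p)-\theta\log(n/p)|\le\epsilon\log n$.*

*(e) Let $\zeta\in(0,1]$ and condition on $T_t$. For $p\le t$, the second moment of $t^{\psi(\zeta)}m_p(\zeta)-Q_{p,t}(\zeta)$ is at most $CQ_{p,t}(1)$. For $p>t$, that of $t^{\psi(\zeta)}m_p(\zeta)$ is at most $C(t/p)^{2\psi(\zeta)}$.*

*Proof.* Write $\psi=\psi(\zeta)$. Every node other than 1 has degree one more than its number of children. So for $t\ge\max(p,2)$, the attachment rule gives
$$Q_{p,t+1}=Q_{p,t}+\frac{\psi Q_{p,t}-\gamma_p}{t-2\gamma}+\Delta_t.\tag{14}$$
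Here $\gamma_1=\gamma(1+\zeta)$, $\gamma_p=\gamma$ for $p\ge2$, and $\Delta_t$ is a martingale difference. Also,
$$\Big|\prod_{i=t}^{n-1}\Big(1+\frac\psi{i-2\gamma}\Big)\Big|\le C(n/t)^{\operatorname{Re}\psi}.$$

For real $\zeta\in[0,4]$, it follows that $\mathbb EQ_{p,t}\le C(t/p)^\psi$ and that the mean increment is at most $Ct^{-1}(t/p)^\psi$. The squared modulus of an increment at $\zeta$ equals the increment at $|\zeta|^2$. Hence
$$\mathbb E|\Delta_t|^2\le Ct^{-1}(t/p)^{\psi(|\zeta|^2)}.$$
Solving (14), with $\sigma=\sigma(\zeta)\ge3\gamma/4$, gives
$$\mathbb E|Q_p|^2\le C(n/p)^{2\sigma}+C\sum_{t=p}^n(n/t)^{2\sigma}t^{-1}(t/p)^{\psi(|\zeta|^2)}.$$
Since $2\sigma-\psi(|\zeta|^2)\ge\gamma/2$, this proves (a).

The ratio of $Q_{p,t}-\gamma_p/\psi$ to $\prod_{i=2}^{t-1}(1+\psi/(i-2\gamma))$ is a martingale. The product is a nonzero constant times $t^\psi(1+O(1/t))$. Under the assumptions of (b), the martingale is bounded in $L^2$. For $p=2$ and real $\zeta>0$ it starts at $1-\gamma/\psi>0$. This proves (b).

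The same calculation started from $T_t$ proves (e). For $p\le t$, the conditional mean of $t^\psi m_p$ is $Q_{p,t}(\zeta)+O(1)$, and its conditional variance is at most $CQ_{p,t}(\zeta^2)$.

The bound on the mean increment of $Q_1(e)$ gives $\mathbb Ee^{|p|}\le Cp^{e-1}$. Markov's inequality and Borel–Cantelli prove (c).

For (d), take $\zeta=e^{\pm\epsilon/2}$. Then
$$\mathbb E\sum_{p\preceq U}\zeta^{d_T(U,p)}(n/p)^{1-\psi(\zeta)}\le C\log n.$$
A node violating (d) contributes at least $n^{\epsilon^2/4}$ for one of the two signs. ∎

**Continuous time.** We use the standard embedding (see Pittel, 1994), in which each node gives birth at rate $\gamma(\deg+b)$. Let $\tau_t$ be the birth time of node $t$. The increments $\tau_{t+1}-\tau_t$ are independent exponentials with rates $t-2\gamma$, so $\tau_t-\log t$ converges almost surely.

The descendants of any node $p\ge2$ form a copy of one branching process $\mathcal B$. For each $\zeta\in(0,2]$,
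$$e^{-\psi(\zeta)s}\sum_{w\in\mathcal B(s)}\zeta^{|w|}\to\xi(\zeta)\in(0,\infty)\quad\text{almost surely}.\tag{15}$$
Indeed, Lemma 11(b) gives convergence and $\mathbb P(\xi>0)>0$. The root has infinitely many children, which start independent copies of $\mathcal B$. The limit can vanish only if all of their limits do. In particular, every $m_p(\zeta)$ is positive.

Deleting the edges of $T_t$ splits the growing tree into $t$ components, the *$t$-pieces*. Given $T_t$, they evolve independently from time $\tau_t$, and each dominates $\mathcal B$. The piece rooted at $p$ has a positive limit $\xi_p(\zeta)$ as in (15). This limit has no atoms, because it contains the independent factor $e^{-\psi(\zeta)E}$, where $E$ is the waiting time for the first birth in the piece.

**Limiting scores.** Let $z\in(0,1]$ satisfy $\psi(z)>1/2$. Put $\chi_1=m_1(z)$ and
$$\chi_v=\begin{cases}z\chi_{v^-}+(1-z^2)m_v(z),&z<1,\\ \chi_{v^-}-1+2m_v(1),&z=1.\end{cases}\tag{16}$$
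These are the limits of the identities
$$P_v=zP_{v^-}+(1-z^2)Q_v,\qquad F_T(v)=F_T(v^-)+1-2Q_v(1)/n.$$
Thus $n^{-\psi(z)}P_v(z)\to\chi_v$ for $z<1$, and $F_T(v)-F_T(1)\to\chi_1-\chi_v$ for $z=1$.

**Lemma 12 (Limiting ranking).** *Almost surely the $\chi_v$ are distinct, and for each $k$ the $k$th largest value is attained, at a node $v_k$. It exceeds $z\chi_{v_1}$ if $z<1$, and $\chi_{v_1}-1$ if $z=1$. Moreover, $S_k^z=\{v_1,\dots,v_k\}$ whp.*

*Proof.* Take distinct $v,v'\le t$ and condition on $T_t$. Up to a positive factor, $\chi_v-\chi_{v'}$ is a linear combination of the independent variables $\xi_p(z)$, which have no atoms. The coefficient of $\xi_v$ is $1-z^{d_T(v,v')}$ if $z<1$, and $d_T(v,v')$ if $z=1$. It is nonzero, so there are no ties.

Since $2\psi(z)>1$, we have $\sum_p\mathbb Em_p^2<\infty$, and so $m_p\to0$. For $z<1$, iterating (16) gives
$$\sup_{v>M}\chi_v\le z\max_{w\le M}\chi_w+2\sup_{p>M}m_p.\tag{17}$$
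Thus the maximum is attained, and only finitely many scores exceed any level above $z\chi_{v_1}$. Each of the infinitely many children of $v_1$ has a score above $z\chi_{v_1}$. This gives $v_1,v_2,\dots$ with the stated bound.

For $z=1$, the same argument applies with $\max_{w\le M}\chi_w-1$ as the first term in (17), once $\sup_{p>M}m_p\le1/2$.

These inequalities also hold at finite $n$. There, $\max_{p>M}n^{-\psi(z)}Q_p(z)\to0$ in $L^2$ as $M\to\infty$, uniformly in $n$. The last claim follows. ∎

**Lemma 13 (Different parameters give different rankings).** *Let $0<z'<z\le1$ with $\psi(z')>1/2$. For each $k$, the limiting top-$k$ sets for $z$ and $z'$ differ with positive probability.*

*Proof.* Let $q=k+1$ and choose $\nu$ with $1+z'<\nu<1+z$. Form a *skeleton* from $2q$ disjoint paths of length $h$ leaving node 1, and call their ends *centres*. Attach $\lfloor\nu N\rfloor$ leaves to each of $q$ centres, the stars. Attach $N$ paths of length two to each of the other centres, the spiders. With an increasing labelling, this tree occurs as $T_t$ with positive probability. Condition on it, and let $N\to\infty$ with $h$ fixed.

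Let $\zeta\in\{z,z'\}$. By Lemma 11(e), $t^{\psi(\zeta)}m_p=Q_{p,t}(\zeta)+O_p(\sqrt N)$ on the skeleton. Off the skeleton, the second moments of $t^{\psi(\zeta)}m_p$ sum to $O(N)$, so the largest of these variables is $O_p(\sqrt N)$.

If $\zeta<1$, every skeleton node $v$ therefore satisfies, in probability,
$$\frac{t^{\psi(\zeta)}\chi_v}{\zeta N}\to\sum_{\text{centres }x}A_x\,\zeta^{d_T(v,x)}.$$
Here $A_x=\nu$ for stars and $A_x=1+\zeta$ for spiders. At most one centre is at distance less than $h$ from $v$. By (16), nodes off the skeleton have normalized score at most $\zeta$ times the skeleton maximum, plus $o_p(1)$.

For large $h$, the top $q$ nodes are thus the centres with the larger value of $A_x$, with probability tending to one as $N\to\infty$. These are the stars at $z'$, and the spiders at $z$ if $z<1$.

If $z=1$, every $p\ge2$ has $m_p(1)\le1/3+o_p(1)$, uniformly, so node 1 is ranked first. In both cases the two top-$k$ sets differ. ∎

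The last lemma is a version of known profile asymptotics with bounds that are uniform over subtrees. Its proof follows the martingale and Fourier inversion method of Chauvin et al. (2001), applied to PA trees by Katona (2005) and Sénizergues (2021).

Let $N_v(j)=\#\{w:d_T(v,w)=j\}$ and $\pi(j)=n^\gamma(\theta\log n)^j/j!$.

**Lemma 14 (Profiles).** *Let $0<z<1$ with $\psi(z)>1/2$. Let $J=J_n$ be a set of integers with $\max_{j\in J}|j/\log n-\theta z|\to0$.*

*(a) For fixed $v$, $\max_{j\in J}|N_v(j)/\pi(j)-\chi_v|\to0$ in probability.*

*(b) There is $\delta>0$ such that, for large $n$, there are functions $\mu_p$ of $T_n$ with $\mathbb E\mu_p^2\le Cp^{-1-5\delta}$ and the following property. For all $j\in J$ and $i\ge0$, node $p$ has at most $\mu_p(2/z)^i\pi(j)$ descendants at distance $j+i$.*

*Proof.* Choose a closed disc $\mathbb D$ about $z$ and $c_1>0$ such that, on the disc of twice the radius, Lemma 11(b) applies and $\psi(\operatorname{Re}\zeta)\ge1/2+c_1$. The mean value inequality for analytic functions gives
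$$\mathbb E\sup_{\zeta\in\mathbb D}|n^{-\psi(\zeta)}Q_p(\zeta)|^2\le Cp^{-1-2c_1}.$$
It also shows that the $L^2$ convergence in Lemma 11(b) holds in the supremum norm on $\mathbb D$. So $n^{-\psi(\zeta)}P_v(\zeta)$ converges uniformly on $\mathbb D$, in probability, to a continuous function with value $\chi_v$ at $z$.

We extract coefficients by Cauchy's formula on the circle of radius $\zeta_j=j/(\theta\log n)$. Stirling's formula and the definition of $\psi$ give
$$\pi(j)\asymp\frac{\zeta_j^{-j}n^{\psi(\zeta_j)}}{\sqrt{\log n}},\qquad\big|n^{\psi(\zeta_je^{\mathrm i\varphi})}\big|=n^{\psi(\zeta_j)}e^{-j(1-\cos\varphi)}.$$
Fix $\varphi_0>0$ so that the arcs $|\varphi|\le\varphi_0$ lie in $\mathbb D$.

Consider the coefficient of $\zeta^{j+i}$ in $Q_p$, divided by $\zeta_j^{-i}\pi(j)$. The arc contributes at most $C\sup_{\mathbb D}|n^{-\psi}Q_p|$. Off the arc, $\sigma\le\psi(\zeta_j)-c_2$ for some $c_2\in(0,c_1/2]$. By Lemma 11(a), the rest of the circle contributes at most a variable, not depending on $i$, with $L^2$ norm at most
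$$C\sqrt{\log n}\;n^{-c_2}p^{-(1+c_1)/2}.$$
Let $\mu_p$ be the arc bound plus the sum of these variables over the $O(\log n)$ values of $j$. Since $\zeta_j\ge z/2$, this proves (b) with $\delta=c_1/5$.

For (a), apply the same integral to $P_v(\zeta)-\chi_vn^{\psi(\zeta)}$, whose $j$th coefficient is $N_v(j)-\chi_v\pi(j)$. The part off the arc is $o_p(\pi(j))$, uniformly in $j$. On the arc, the factor $e^{-j(1-\cos\varphi)}$ concentrates at $\varphi=0$, where $n^{-\psi}P_v-\chi_v$ is uniformly $o_p(1)$. ∎
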